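# A Short Proof of the Moment Convergence Rates of SPSA with Resetting

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Gerencsér's theorem on simultaneous perturbation stochastic approximation (SPSA) with resetting. The cost function is three times continuously differentiable, its gradient flow is exponentially stable on a compact convex truncation domain, and the trajectory from the starting point stays in the interior of that domain. The perturbations are i.i.d., symmetric and bounded, with finite inverse moments. The noise is independent of them and has bounded moments of all orders; no mixing is required. For step sizes $a/k$ and perturbation sizes $c/k^\gamma$, $0<\gamma<1/2$, every $L_q$-norm of the error, $q<\infty$, is $O(k^{-\min(a\alpha,\beta/2)})$, with an extra factor $\log k$ if $a\alpha=\beta/2$. Here $\beta=\min(4\gamma,1-2\gamma)$ and $\alpha$ is the smallest eigenvalue of the Hessian at the minimum. The proof consists of a one-step estimate for an explicit Lyapunov function adapted to the resetting rule.**

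***Index Terms*—Convergence of moments, Lyapunov functions, resetting, simultaneous perturbation, stochastic approximation.**

## I. Introduction

This paper gives an elementary proof of the main result of Gerencsér [9, Th. 2.1]. That result concerns Spall's SPSA method [16], which estimates a gradient from two noisy function values. The iterate is sent back to its starting point whenever it leaves a prescribed compact set, and the theorem bounds all moments of the error. The cost function need not be convex.

The proof in [9] embeds the recursion in continuous time and compares it with an ordinary differential equation (ODE) on geometrically growing intervals. Four error terms are estimated, with the help of two maximal inequalities from [7]. A bound on the probability of a reset, and an argument for joining the intervals, are then taken from [8]. We know of no other proof under the hypotheses of [9].

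More direct moment bounds exist in other settings. Jentzen *et al.* [11] use a Lyapunov argument for recursions without resetting. Dereich and Müller-Gronbach [5] allow bias and growing variance, but assume that the mean field contracts toward its zero on the whole domain. Their step-size condition involves this global contraction constant. Lauand and Meyn [12] obtain moment bounds for noise-free, one-measurement SPSA stabilized by a state-dependent gain. Two things are missing if one wants to recover [9] in this way: control of the resets, and an exponent determined by the Hessian at the minimum alone.

Our contribution is a Lyapunov function that supplies both (Lemma 3.2). With it, the theorem follows from Taylor's formula, Hölder's inequality and a scalar linear recursion. We do not track the ODE or estimate the probability of a reset, and we need no maximal inequality. The only nonelementary fact used is the smooth dependence of an ODE solution on its initial value. The three regimes of the theorem are treated together, and Section IV applies the same argument to higher order schemes.

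Several ingredients are borrowed. The use of independent random perturbations to average out nearly arbitrary noise is due to Granichin (see [10]), Polyak and Tsybakov [15], and Chen, Duncan and Pasik-Duncan [3]. It is used for bounded noise in [9, Th. 2.2]. The requirement that truncation not increase a Lyapunov function appears as a *hypothesis* in [1, Condition 2.1(iv)], and a related level condition is used in [2].

Integration along trajectories is the classical device of converse Lyapunov theory [13]; see [14] for converse theorems that combine stability with a barrier. Powers of the cost multiplied by an exponential factor serve as Lyapunov functions in Gadat and Panloup [6]. The final scalar recursion is of the type studied by Chung [4].

## II. The Problem Formulation

We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\|X\|_q=(E|X|^q)^{1/q}$. The notation $X_k=O_M(r_k)$ means that $\sup_{k\ge2}\|X_k\|_q/r_k<\infty$ for every $1\le q<\infty$. The letter $C$ denotes positive deterministic constants that may change from line to line. They may depend on $q$ and on the data of the problem, but not on $k$.

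A function $L$ on an open set $D\subset\mathbb R^p$ is to be minimized. The $n$th measurement, made at a point $\theta$, returns $L(\theta)+\epsilon_n$. Put $G=\nabla L$.

*Condition 2.1:* $L$ is of class $C^3$ and has a unique minimizer $\theta^*$ in $D$.

Let $A$ be the Hessian of $L$ at $\theta^*$, and let $\alpha$ be its smallest eigenvalue.

*Condition 2.2:* $\sup_n\|\epsilon_n\|_q<\infty$ for every $1\le q<\infty$.

*Condition 2.3:* The components $\Delta_{ki}$ of the perturbation vectors $\Delta_k\in\mathbb R^p$, $k\ge1$, are i.i.d., symmetric and bounded, and $E|\Delta_{ki}|^{-q}<\infty$ for every $1\le q<\infty$. The sequence $(\Delta_k)$ is independent of the sequence $(\epsilon_n)$.

Let $\phi_t(x)$ be the solution at time $t$ of $\dot z=-G(z)$, $z(0)=x$. Fix a starting point $\hat\theta_0$.

*Condition 2.4:* The set $D_0\subset D$ is compact and convex, and $\theta^*\in\operatorname{int}D_0$. For $x\in D_0$ the solution $\phi_t(x)$ exists in $D$ for all $t\ge0$, and there are constants $C_0,\alpha_0>0$ with

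$$\|\partial_x\phi_t(x)\|\le C_0e^{-\alpha_0t},\qquad x\in D_0,\ t\ge 0. \tag{1}$$

Moreover, $\phi_t(\hat\theta_0)\in\operatorname{int}D_0$ for all $t\ge0$.

*The SPSA Method with Resetting:* Let $a,c>0$ and $c_k=c/k^\gamma$, and write $\Delta_k^{-1}=(\Delta_{k1}^{-1},\dots,\Delta_{kp}^{-1})^T$. Define $R(y)=y$ for $y\in D_0$ and $R(y)=\hat\theta_0$ for $y\notin D_0$. The algorithm is

$$\hat\theta_k=R\Big(\hat\theta_{k-1}-\frac akH_k\Big),\qquad k\ge1, \tag{2}$$

where

$$H_k=\frac{L(\hat\theta_{k-1}+c_k\Delta_k)-L(\hat\theta_{k-1}-c_k\Delta_k)+\epsilon_{2k-1}-\epsilon_{2k}}{2c_k}\,\Delta_k^{-1}. \tag{3}$$

As in [9], the measurement points are understood to lie in $D$. For large $k$ this is automatic.

*Theorem 2.1:* Assume Conditions 2.1–2.4, and let $\beta=\min(4\gamma,1-2\gamma)>0$. Then $\hat\theta_k-\theta^*=O_M(r_k)$, where

$$r_k=\begin{cases}k^{-\beta/2},&a\alpha>\beta/2,\\ k^{-\beta/2}\log k,&a\alpha=\beta/2,\\ k^{-a\alpha},&a\alpha<\beta/2.\end{cases} \tag{4}$$

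In particular, $\gamma=1/6$ and $a\alpha>1/3$ give the rate $k^{-1/3}$.

*Remark:* Theorem 2.1 contains [9, Th. 2.1], for the following reasons.

- The noise in [9] is zero-mean and $L$-mixing. Condition 2.2 is part of the definition of $L$-mixing. It also holds for bounded noise, so [9, Th. 2.2] is covered as well.
- The ODE of [9] has the solution $y(t,s,x)=\phi_{a\log(t/s)}(x)$, so (1) is inequality (12) of that paper.
- Condition 2.4 of [9] places the initial point in $\operatorname{int}D_{00}\subset\operatorname{int}D_0$, where the flow maps $D_{00}$ into $\operatorname{int}D_{00}$. This implies the last sentence of our Condition 2.4.
- For $a\alpha=\beta/2$, the rate stated in [9] is $k^{-\beta/2+\varepsilon}$ for every $\varepsilon>0$, which follows from (4).

The noise-free result [9, Th. 2.3], stated there for $\gamma\ge1/2$, comes out of the same proof.

*Theorem 2.2:* Assume Conditions 2.1, 2.3 and 2.4. If $\epsilon_n=0$ for all $n$, $\gamma\ge1/4$ and $a\alpha>1/2$, then $\hat\theta_k-\theta^*=O_M(k^{-1/2})$.

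## III. The Analysis

We normalize so that $\theta^*=0$ and $L(0)=0$, and we put $\rho=\beta/2$.

*Step 1—Bias and Size of the Gradient Estimate:* Let $\mathcal G_k$ be the $\sigma$-field generated by $\Delta_1,\dots,\Delta_k$ and the *entire* noise sequence. Then $\hat\theta_k$ is $\mathcal G_k$-measurable, and $\Delta_k$ is independent of $\mathcal G_{k-1}$.

*Lemma 3.1:* Under the hypotheses of Theorem 2.1, for every $1\le q<\infty$ and all large $k$,

$$\big|E[H_k\mid\mathcal G_{k-1}]-G(\hat\theta_{k-1})\big|\le Ck^{-\rho}\ \text{ a.s.},\qquad \|H_k\|_q\le Ck^{1/2-\rho}. \tag{5}$$

*Proof:* For large $k$, the segment joining the two measurement points lies in a fixed compact subset of $D$. Expand $L$ about $\hat\theta_{k-1}$ in (3). The terms of orders zero and two cancel, leaving

$$H_k=\Delta_k^{-1}\Big(\Delta_k^TG(\hat\theta_{k-1})+\eta_k+\frac{\epsilon_{2k-1}-\epsilon_{2k}}{2c_k}\Big),\qquad|\eta_k|\le Cc_k^2. \tag{6}$$

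Symmetry and independence give $E\Delta_k^{-1}=0$ and $E[\Delta_k^{-1}\Delta_k^T]=I$. The noise is $\mathcal G_{k-1}$-measurable, so its term has conditional mean zero. The bias therefore comes from $\eta_k$ alone and is at most $Ck^{-2\gamma}$. Since $G$ is bounded on $D_0$, (6) also gives $\|H_k\|_q\le Ck^\gamma$. Finally, $\rho\le2\gamma$ and $\gamma\le1/2-\rho$. ∎

*Step 2—The Lyapunov Function:* The natural candidate $L^{q/2}$ has two defects. It may decay along the flow at a rate below $q\alpha$, and it may increase at a reset. We correct the first by a factor and the second by an added term.

*Lemma 3.2:* Assume Conditions 2.1 and 2.4, and let $q\ge4$. Then $\alpha>0$, and there is a $C^2$ function $V$ on a neighborhood of $D_0$ such that, for all $x\in D_0$ and $v\in\mathbb R^p$,

$$|x|^q\le CV(x),\qquad|\nabla V(x)|\le C|x|^{q-1}, \tag{7}$$

$$\nabla V(x)\cdot G(x)\ge q\alpha V(x), \tag{8}$$

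$$V(R(x+v))\le V(x)+\nabla V(x)\cdot v+C\big(|x|^{q-2}|v|^2+|v|^q\big). \tag{9}$$

*Proof:* Since $\phi_t(0)=0$ and $D_0$ is convex, (1) gives

$$|\phi_t(x)|\le C_0e^{-\alpha_0t}|x|,\qquad x\in D_0. \tag{10}$$

Hence $0$ is the only zero of $G$ in $D_0$. Also $\partial_x\phi_t(0)=e^{-tA}$, so $\alpha\ge\alpha_0>0$. It follows that $L(x)/|x|^2$ and $|G(x)|/|x|$ lie between two positive constants on $D_0\setminus\{0\}$. Near $0$ this holds because $A$ is positive definite, and elsewhere by compactness.

*The factor.* On $D_0$ we have $|G|^2=|Ax|^2+O(|x|^3)$ and $2L=x^TAx+O(|x|^3)$. Since $|Ax|^2\ge\alpha x^TAx$, we get $|G|^2\ge2\alpha L-C|x|^3$. On the other hand, $\sqrt L\,|G|^2\ge|x|^3/C$. So for a large enough constant $\kappa$,

$$(q+\kappa\sqrt L)\,|G|^2\ge2q\alpha L\quad\text{on }D_0.$$

The function $W=L^{q/2}e^{\kappa\sqrt L}$ therefore satisfies, on $D_0$,

$$\nabla W\cdot G=\tfrac12L^{q/2-1}e^{\kappa\sqrt L}(q+\kappa\sqrt L)\,|G|^2\ge q\alpha W. \tag{11}$$

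*The added term.* Take a closed ball $S\subset\operatorname{int}D_0$ centered at $0$. By (10) there is $T>0$ with $\phi_t(D_0)\subset S$ for all $t\ge T$. The union of $S$ and the trajectory $\{\phi_t(\hat\theta_0):t\ge0\}$ is thus a compact subset of $\operatorname{int}D_0$. Choose a smooth $h:\mathbb R^p\to[0,1]$ that equals $0$ on this union and $1$ outside $\operatorname{int}D_0$, and put

$$B(x)=\int_0^Te^{q\alpha t}h(\phi_t(x))\,dt.$$

The flow of the $C^2$ field $-G$ is $C^2$ on an open set containing $[0,T]\times D_0$. Hence $B$ is defined and $C^2$ near the closed $\delta$-neighborhood $U\subset D$ of $D_0$, for some $\delta>0$.

Let $x\in D_0$. Differentiate $B(\phi_s(x))$ at $s=0$, using $\phi_t(\phi_s(x))=\phi_{t+s}(x)$, and integrate by parts. Since $h(\phi_T(x))=0$,

$$\nabla B(x)\cdot G(x)=-\int_0^Te^{q\alpha t}\frac d{dt}h(\phi_t(x))\,dt=h(x)+q\alpha B(x)\ge q\alpha B(x). \tag{12}$$

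By the choice of $h$ we have $B(\hat\theta_0)=0$, and by (10) $B$ vanishes near $0$. On the compact set $U\setminus\operatorname{int}D_0$ we have $B>0$, because the integrand equals $1$ at $t=0$. Choose $\mu>0$ so large that $\mu B\ge W(\hat\theta_0)$ on this set, and define

$$V=W+\mu B.$$

For $y\in U\setminus D_0$ we then have $V(\hat\theta_0)=W(\hat\theta_0)\le V(y)$. Consequently

$$V(R(y))\le V(y),\qquad y\in U. \tag{13}$$

*Verification.* Inequality (8) follows from (11) and (12), and the first part of (7) from $V\ge L^{q/2}$.

Next, $W=f(L)$, where $f(s)=s^{q/2}e^{\kappa\sqrt s}$ is $C^2$ on $[0,\infty)$ and $f^{(j)}(s)=O(s^{q/2-j})$ on bounded intervals for $j=1,2$. We have

$$\nabla W=f'(L)G,\qquad\nabla^2W=f''(L)GG^T+f'(L)\nabla^2L.$$

On $U$ we have $L\le C|x|^2$ and $|G|\le C|x|$, and $B$ vanishes near $0$. Therefore $|\nabla V(x)|\le C|x|^{q-1}$ and $\|\nabla^2V(x)\|\le C|x|^{q-2}$ on $U$. This completes (7).

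If $|v|\le\delta$, the segment from $x$ to $x+v$ lies in $U$. Then (9) follows from (13) and Taylor's formula, whose remainder is at most $C(|x|+|v|)^{q-2}|v|^2$. If $|v|>\delta$, we use that $V$ and $\nabla V$ are bounded on $D_0$:

$$V(R(x+v))-V(x)-\nabla V(x)\cdot v\le C(1+|v|)\le C|v|^q.$$

So (9) holds in both cases. ∎

*Step 3—The Moment Recursion:* The last step uses no property of the gradient estimate except (5).

*Lemma 3.3:* Assume Conditions 2.1 and 2.4. Let $\hat\theta_k$ be given by (2), where $(H_k)$ is any sequence adapted to a filtration $(\mathcal G_k)$. Suppose that, for some $\rho>0$, (5) holds for every $1\le q<\infty$ and all large $k$. Then $\hat\theta_k=O_M(r_k)$, with $r_k$ given by (4) for $\beta=2\rho$.

*Proof:* It suffices to treat $q\ge4$. Take $V$ from Lemma 3.2 and put

$$\lambda=a\alpha,\qquad w_k=\max\big\{(EV(\hat\theta_k))^{1/q},\,k^{-\rho}\big\}.$$

Each $w_k$ is finite because $\hat\theta_k\in D_0$, and $\|\hat\theta_k\|_q\le Cw_k$ by (7).

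Fix an integer $k_0\ge\max(2,q\lambda)$ such that (5) holds for $k\ge k_0$. For such $k$, write $x=\hat\theta_{k-1}$, $v=-(a/k)H_k$ and $w=w_{k-1}$. Take conditional expectations in (9), and apply (5), (7) and (8) to the linear term. This gives

$$E[V(\hat\theta_k)\mid\mathcal G_{k-1}]\le\Big(1-\frac{q\lambda}k\Big)V(\hat\theta_{k-1})+Y_k, \tag{14}$$

where

$$Y_k=C\,E\big[k^{-1-\rho}|x|^{q-1}+|x|^{q-2}|v|^2+|v|^q\ \big|\ \mathcal G_{k-1}\big].$$

We have $\|x\|_q\le Cw$, $\|v\|_q\le Ck^{-1/2-\rho}$ and $k^{-\rho}\le w$. By Hölder's inequality,

$$EY_k\le C\big(k^{-1-\rho}w^{q-1}+k^{-1-2\rho}w^{q-2}+k^{-q/2-q\rho}\big)\le qC_1k^{-1-\rho}w^{q-1} \tag{15}$$

for a constant $C_1$, which we take to be at least $\lambda$.

Set $z=(1-\lambda/k)w+C_1k^{-1-\rho}$. Since $w\ge k^{-\rho}$ and $C_1\ge\lambda$, we have $z\ge k^{-\rho}$. By (14), (15) and the convexity of $t\mapsto t^q$,

$$EV(\hat\theta_k)\le w^q+qw^{q-1}(z-w)\le z^q.$$

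Thus $w_k\le z$, that is,

$$w_k\le\Big(1-\frac\lambda k\Big)w_{k-1}+C_1k^{-1-\rho},\qquad k\ge k_0. \tag{16}$$

Since $1-\lambda/k\le e^{-\lambda/k}\le(k/(k+1))^\lambda$, this implies

$$(k+1)^\lambda w_k\le k^\lambda w_{k-1}+Ck^{\lambda-\rho-1}.$$

Summing from $k_0$ and absorbing the initial term into the constant, we obtain

$$w_k\le Ck^{-\lambda}\sum_{j=1}^kj^{\lambda-\rho-1}.$$

The sum is $O(k^{\lambda-\rho})$ if $\lambda>\rho$, $O(\log k)$ if $\lambda=\rho$, and $O(1)$ if $\lambda<\rho$. These are the three cases of (4). ∎

*Proof of Theorem 2.1:* Combine Lemmas 3.1 and 3.3. ∎

*Proof of Theorem 2.2:* Without noise, (6) gives $\|H_k\|_q\le C$ and a bias of at most $Ck^{-2\gamma}\le Ck^{-1/2}$. Apply Lemma 3.3 with $\rho=1/2$. ∎

*Remark:* A remark in [9] extends the bound to maxima over geometric blocks. This also follows from (14). Under the hypotheses of Theorem 2.1, fix $Q>1$, and let $n\ge k_0$ and $t>0$. Let $\tau$ be the first $k\in[n,Qn]$ with $V(\hat\theta_k)>t$, or $\lfloor Qn\rfloor$ if there is none. Multiply (14) by the indicator of $\{\tau\ge k\}\in\mathcal G_{k-1}$, take expectations and sum over $n<k\le Qn$. Since $EY_k\le Ck^{-1}w_{k-1}^q$ by (15),

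$$t\,P\Big(\max_{n\le k\le Qn}V(\hat\theta_k)>t\Big)\le EV(\hat\theta_\tau)\le EV(\hat\theta_n)+\sum_{n<k\le Qn}EY_k\le Cr_n^q.$$

By (7), $P(\max_{n\le k\le Qn}|\hat\theta_k|>sr_n)\le Cs^{-q}$ for all $s>0$. As $q\ge4$ is arbitrary, $\max_{n\le k\le Qn}|\hat\theta_k-\theta^*|=O_M(r_n)$.

## IV. Higher Order Schemes

Fix an integer $m\ge1$. Take real nodes $s_1,\dots,s_J$ and weights $b_1,\dots,b_J$ such that

$$\sum_{i=1}^Jb_iP(s_i)=P'(0)\quad\text{for every polynomial }P\text{ of degree at most }2m. \tag{17}$$

The central difference formulas of [9, Sec. IV] have this property, since their error involves only the derivative of order $2m+1$. Replace (3) by

$$H_k=\frac1{c_k}\sum_{i=1}^Jb_i\Big(L(\hat\theta_{k-1}+s_ic_k\Delta_k)+\epsilon_{J(k-1)+i}\Big)\Delta_k^{-1}, \tag{18}$$

again with all measurement points in $D$. The next statement contains [9, Th. 4.1].

*Theorem 4.1:* Assume Conditions 2.1–2.4, let $L$ be of class $C^{2m+1}$, and let $\beta=\min(4m\gamma,1-2\gamma)>0$. Then the sequence defined by (2) and (18) satisfies $\hat\theta_k-\theta^*=O_M(r_k)$, with $r_k$ as in (4).

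*Proof:* For large $k$, expand $s\mapsto L(\hat\theta_{k-1}+sc_k\Delta_k)$ to order $2m$ at $s=0$. The remainder at each node is at most $Cc_k^{2m+1}$ in absolute value. By (17),

$$H_k=\Delta_k^{-1}\Big(\Delta_k^TG(\hat\theta_{k-1})+\eta_k+\frac1{c_k}\sum_{i=1}^Jb_i\epsilon_{J(k-1)+i}\Big),\qquad|\eta_k|\le Cc_k^{2m}.$$

As in Lemma 3.1, the bias is at most $Ck^{-2m\gamma}$ and $\|H_k\|_q\le Ck^\gamma$. Hence (5) holds with $\rho=\beta/2$, and Lemma 3.3 applies. ∎

For $\gamma=1/(4m+2)$ and $a\alpha>m/(2m+1)$, the resulting rate is $k^{-m/(2m+1)}$.
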